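# APPROXIMATE RIESZ SUBSPACES AND CONDITIONAL EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study closed subspaces of $L_p$, over a probability space, that contain the positive part of each of their members up to a relative error $\varepsilon$. For $2\le p<\infty$, every such subspace lies within $C_p\varepsilon$ of a closed Riesz subspace, whatever its dimension. For $1\le p<2$, there are subspaces of $L_p[0,1]$ with arbitrarily small $\varepsilon$ that are at the greatest possible distance from every closed Riesz subspace. For $p=2$, we deduce that the distance from a least squares operator to the conditional expectations, each restricted to an event, is comparable to the largest error made in hedging a single call option.

## 1. INTRODUCTION

Suppose that random variables are estimated by least squares on a closed space $V$ of regressors. When is this procedure a conditional expectation? The answer underlies the theory of Riesz estimators of Aliprantis, Harris, and Tourky (2004, Lemmas 2.4 and 2.8): exactly when $V$ contains the constants and is closed under $f\mapsto f^+$. The same fact underlies the theory of spanning by options of Ross (1976), Green and Jarrow (1987), and Brown and Ross (1991). A market that replicates all its options is complete with respect to the information it carries.

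Both statements require exact replication. This paper asks what remains when replication is approximate. For a closed subspace $V$ of $L_p$, consider the worst hedging error

$$\lambda(V)=\sup\big\{\operatorname{dist}(f^+,V)\colon f\in V,\ \|f\|\le1\big\}. \qquad (\mathcal D)$$

We call it the ***option defect*** of $V$. Let $\Delta(V)$ be the distance, measured by the gap between subspaces, from $V$ to the closed Riesz subspaces. Does a small defect force $\Delta(V)$ to be small?

The usual method of adjoining options, then options on options, does not answer this question. The errors accumulate, and the Riesz subspace generated by a slightly perturbed Riesz subspace can be the whole space. Our main result is that nevertheless

$$\tfrac13\lambda(V)\le\Delta(V)\le C_p\,\lambda(V)\qquad\text{for } 2\le p<\infty . \qquad (\mathcal S)$$

The constant depends only on $p$. The subspace may be infinite dimensional, and it is not assumed to be complemented.

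The exponent $2$ is a sharp threshold. For $1\le p<2$, a riskless security together with suitable independent heavy-tailed securities spans a space with arbitrarily small defect and with $\Delta(V)=1$, the largest possible value. Thus, among finite exponents, the Riesz subspaces of $L_p[0,1]$ are stable if and only if $p\ge2$.

The case relevant to estimation is the endpoint $p=2$. Allowing all non-negative strike prices in $(\mathcal D)$, we show that the worst hedging error is comparable, with absolute constants, to the distance from the least squares operator to the operators $Y\mapsto\mathbf 1_S\,\mathbb E(Y|\mathcal G)$, where $S\in\mathcal G$. So a single option always detects a fixed fraction of this distance. We also show that a least squares operator that is nearly positive is near a positive one.

The exact theory of projections onto Riesz subspaces goes back to Douglas (1965) and Andô (1966). Its perturbation theory has mostly concerned operators on a given lattice. Dor (1975), Schechtman (1979), and Alspach (1983) treat almost isometric embeddings for $p\ne2$, and Oikhberg and Tradacete (2017) treat operators that almost preserve disjointness. Alspach (1986) studies subspaces that are locally almost isometric to $L_p$-spaces. Isometric hypotheses carry no information when $p=2$, and in our problem no model lattice is given. The closest result in spirit is the theorem of Kitaev (2024) that finite dimensional approximate $C^*$-algebras are close to exact ones. We know of no earlier form of $(\mathcal S)$ that is independent of the dimension.

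The proof has two parts. First, Gaussian averages of options produce approximate products. With these we approximate any finite family in $V$ from a finite dimensional Riesz subspace, with an error independent of the size of the family. Second, a minimax argument produces functions whose multiplication operators almost preserve all of $V$. We round these to signs and correct the signs to an exact group, which generates the required $\sigma$-algebra.

Several ideas are borrowed. Alternating enlargement with error reduction is Kitaev's strategy. Averaging over an amenable group is familiar from Christensen (1980) and Kazhdan (1982), and our correction by majority vote adapts Blum, Luby, and Rubinfeld (1993). The example for $p<2$ uses a skewed form of the classical embeddings by stable laws; see Bretagnolle, Dacunha-Castelle, and Krivine (1966).

## 2. Riesz subspaces, gaps, and defects

This section fixes the terminology and records three preliminary facts. Throughout, $(\Omega,\mathcal F,\pi)$ is a probability space, $L_p$ is the real space $L_p(\pi)$, and $\|\cdot\|$ is its norm. A **Riesz subspace** is a vector subspace closed under $f\mapsto f^+$.

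**Definition 2.1.** *The* **gap** *between closed subspaces $V$ and $W$ is*

$$\Theta(V,W)=\max\Big\{\sup_{v\in V,\,\|v\|\le1}\operatorname{dist}(v,W),\ \sup_{w\in W,\,\|w\|\le1}\operatorname{dist}(w,V)\Big\}.$$

*The infimum of $\Theta(V,W)$ over all closed Riesz subspaces $W$ is denoted by $\Delta(V)$.*

We have $\Theta\le1$ and $\Theta(V,W)\le2\Theta(V,U)+2\Theta(U,W)$. For $p=2$, the gap equals $\|P_V-P_W\|$, where $P_V$ is the orthogonal projection onto $V$.

**Lemma 2.2.** *We have $\lambda(V)\le3\Delta(V)$. Moreover, each $f\in L_p$ satisfies*

$$\operatorname{dist}(|f|,V)\le\operatorname{dist}(f,V)+4\lambda(V)\|f\|.$$

*Proof.* In computing the distance from $f$ to a subspace, it suffices to use vectors of norm at most $2\|f\|$. The first claim now follows from $|f^+-w^+|\le|f-w|$. The second follows from $\big||f|-|v|\big|\le|f-v|$ and $|v|=2v^+-v$. ■

A **family** is a finite list $F=(f_k)$ of members of $L_p$. For $r\in\{2,p\}$ put

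$$|F|_r=\Big(\sum_k|f_k|^r\Big)^{1/r}\quad\text{and}\quad\|F\|_r=\big\|\,|F|_r\big\|.$$

The outer norm is always that of $L_p$. Let $d_r(F)$ be the distance in $\|\cdot\|_r$ from $F$ to the families in $V$ with the same index set. In particular, $d_p(F)^p=\sum_k\operatorname{dist}(f_k,V)^p$.

The next lemma converts estimates for families into uniform estimates.

**Lemma 2.3.** *Let $K$ be a compact convex subset of a locally convex space. Let $q_1,q_2\colon K\times V\to[0,\infty)$ be convex and lower semicontinuous in the first variable and positively homogeneous in the second. Assume that for each family $F$ in $V$ with $\|F\|_p\le1$, some $x\in K$ satisfies $\sum_kq_j(x,f_k)^p\le\beta_j^p$ for $j=1,2$.*

*Then some $x\in K$ satisfies $q_j(x,v)\le2\beta_j\|v\|$ for all $v\in V$ and $j=1,2$.*

*Proof.* By a theorem of Fan (1957), a collection of lower semicontinuous convex functions on $K$ is non-positive at a common point if each finite convex combination is non-positive somewhere. Apply this to the functions $q_j(\cdot,v)^p-2\beta_j^p$ with $\|v\|=1$. For a combination with positive weights $\mu_{j,v}$, put $\mu_j=\sum_v\mu_{j,v}$ and use the family of vectors $(\mu_{j,v}/2\mu_j)^{1/p}v$. ■

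From now on, $C$ denotes a constant that depends at most on $p$ and may change at each occurrence.

**Lemma 2.4.** *Let $T$ be an operator on $L_p$ with $\|T\|\le2$. Assume that $\|Tv-v\|\le\delta\|v\|$ on $V$ and $\operatorname{dist}(Tf,V)\le\delta\|f\|$ on $L_p$, where $\delta$ is sufficiently small. Then:*

(a) *There is a projection $R$, commuting with every operator that commutes with $T$, whose range $U$ satisfies $\Theta(U,V)\le C\delta$.*

(b) *There is a projection onto $V$ of norm at most $\|T\|+C\delta$.*

*Proof.* The hypotheses give $\|T^2-T\|\le C\delta$. Using the binomial series, define

$$R=\tfrac12\Big[I+(2T-I)\big(I+4(T^2-T)\big)^{-1/2}\Big].$$

Then $R^2=R$ and $\|R-T\|\le C\delta$, which gives (a).

The restriction $R|_V$ differs from the inclusion by at most $C\delta$, so it has closed range. For each $u\in U$, some $v\in V$ satisfies $\|u-Rv\|=\|R(u-v)\|\le\frac12\|u\|$. Hence $R(V)=U$, and $(R|_V)^{-1}R$ is the projection required in (b). ■

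## 3. Disjoint families

In Sections 3–5 we assume that $2\le p<\infty$ and that $\lambda(V)\le\varepsilon$, where $\varepsilon>0$ is sufficiently small in terms of $p$.

For two families $F$ and $G$, define their product by

$$F*G=\Big(f_kg_l\big/\sqrt{|F|_2^2+|G|_2^2}\Big)_{k,l},$$

with $0/0=0$. The space $V$ is almost closed under this product, however large the families are.

**Lemma 3.1.** *All families $F$ and $G$ satisfy:*

(a) $\operatorname{dist}(|F|_2,V)\le C\big(d_2(F)+\varepsilon\|F\|_2\big)$.

(b) $d_2(F*G)\le C\big(d_2(F)+d_2(G)+\varepsilon\|F\|_2+\varepsilon\|G\|_2\big)$.

*Proof.* On any Euclidean space, $z\mapsto z\otimes z/|z|_2$ is $3$-Lipschitz. Since $F*G$ is a block of this map evaluated at $(F,G)$, and $|\cdot|_2$ is $1$-Lipschitz, we may assume that $F$ and $G$ lie in $V$.

Let $\gamma_k,\gamma_l'$ be independent standard Gaussian variables on an auxiliary space with expectation $\mathbf E$, and put $b_0=\mathbf E|\gamma_1|$. We have

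$$b_0|F|_2=\mathbf E\Big|\sum\gamma_kf_k\Big|\quad\text{and}\quad\mathbf E\Big\|\sum\gamma_kf_k\Big\|^p=\mathbf E|\gamma_1|^p\,\|F\|_2^p.$$

So (a) follows from Lemma 2.2.

For (b), let $Z=\sum\gamma_kf_k+\sum\gamma_l'g_l$. At a fixed point of $\Omega$, write $Z=\sigma\gamma$ with $\gamma$ standard Gaussian. If $\sigma>0$, then $\mathbf E(\gamma_k\gamma_l'|\gamma)=f_kg_l(\gamma^2-1)/\sigma^2$. Since $\mathbf E[(\gamma^2-1)|\gamma|]=b_0$, we get

$$\mathbf E\big[\gamma_k\gamma_l'|Z|\big]=b_0(F*G)_{kl}.$$

Let $e$ be the difference between $|Z|$ and its nearest point in $V$. By uniform convexity, $e$ depends continuously on the Gaussian variables. Also $\|e\|\le2\varepsilon\|Z\|$. The family $b_0F*G$ differs from a family in $V$ by $(\mathbf E[\gamma_k\gamma_l'e])_{k,l}$. Bessel's inequality and $p\ge2$ give, pointwise on $\Omega$,

$$\Big(\sum_{k,l}\big|\mathbf E[\gamma_k\gamma_l'e]\big|^2\Big)^{p/2}\le(\mathbf Ee^2)^{p/2}\le\mathbf E|e|^p.$$

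Integration over $\Omega$ proves (b). ■

A **disjoint family** is a family $w=(w_i)$ of non-negative functions with pairwise disjoint supports. For such a family $|w|_2=|w|_p=\sum w_i$, and we write $\|w\|$ for the norm of this function. Any disjoint family can be corrected so that its relative distance from $V$ is of order $\varepsilon$.

**Lemma 3.2.** *For every disjoint family $w$ there is a disjoint family $w'$ with the same index set such that*

$$d_2(w')\le C\varepsilon\|w\|\quad\text{and}\quad\|w-w'\|_2\le100\,d_2(w).$$

*Proof.* Assume $\|w\|=1$ and put $d=d_2(w)$. If $d\ge1/100$, take $w'=0$. So let $d<1/100$.

Let $\mathcal A$ be the union of the non-negative coordinate half-axes, and put $Q(x)=(x_i^2/|x|_2)_i$. The map $Q$ is $3$-Lipschitz and fixes $\mathcal A$. If $|x_j|$ is a largest coordinate in absolute value, then

$$\operatorname{dist}(Qx,\mathcal A)^2\le\sum_{i\ne j}\frac{x_i^4}{|x|_2^2}\le\frac12\sum_{i\ne j}x_i^2\le\frac12\operatorname{dist}(x,\mathcal A)^2.$$

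For a family $G$, let $D(G)=\|\operatorname{dist}(G(\cdot),\mathcal A)\|$. Notice that $QG$ is $\sqrt2$ times the diagonal of $G*G$. So, if $G$ lies in $V$ and $\|G\|_2\le2$, Lemma 3.1 gives $G'$ in $V$ with $\|G'-QG\|_2\le C_1\varepsilon$. As long as $D(G)\ge6C_1\varepsilon$, it follows that

$$D(G')\le0.9\,D(G)\quad\text{and}\quad\|G'-G\|_2\le5D(G).$$

Start with a family in $V$ nearest to $w$, and iterate until $D(G)<6C_1\varepsilon$. The total movement is at most $50d$, so all the families have norm at most $2$. Finally, let $w'$ be a measurable pointwise nearest point of $\mathcal A$ to the last family. ■

We next pass from a disjoint family to its linear span. A matrix is called **admissible** if its columns have $\ell_p$-norm at most one.

**Lemma 3.3.** *For every disjoint family $w$ there are numbers $m_i\ge0$ with $\sum m_i=d_2(w)^p$ such that all real $x_i$ satisfy*

$$\operatorname{dist}\Big(\sum x_iw_i,V\Big)^p\le C\sum|x_i|^p\big(m_i+\varepsilon^p\|w_i\|^p\big).$$

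*In particular, $d_p(Aw)\le C\big(d_2(w)+\varepsilon\|w\|\big)$ for each admissible matrix $A$.*

*Proof.* Choose $e$ with $w-e$ in $V$ and $\|e\|_2=d_2(w)$. Put $m_i=\int e_i^2|e|_2^{p-2}\,d\pi$.

By separating positive and negative coefficients, we may assume that $x_i\ge0$. Then $\sum x_iw_i=|\sum\pm x_iw_i|$ for every choice of signs. By Lemma 2.2, its distance from $V$ is at most $\|\sum\pm x_ie_i\|+4\varepsilon\|\sum x_iw_i\|$. For independent random signs, the inequalities of Khintchine and Jensen give

$$\mathbf E\Big\|\sum\pm x_ie_i\Big\|^p\le C\int\Big(\sum x_i^2e_i^2\Big)^{p/2}d\pi\le C\sum x_i^pm_i.$$

This proves the first claim. Summing it over the rows of $A$ proves the second. ■

## 4. Finite dimensional approximation

We measure how well a family is described by a disjoint family that nearly lies in $V$. Put

$$\rho(F)=\inf\big\{\|F-Aw\|_p+d_2(w)\big\},$$

where $w$ runs over the disjoint families of all sizes and $A$ over the admissible matrices. The function $\rho$ is positively homogeneous and $1$-Lipschitz, and $\rho(F)\le\|F\|_p$.

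Multiplying each $w_i$ by the norm of the corresponding column does not increase $d_2(w)$. So we may always take the columns to have norm one. In that case $|Aw|_p=\sum w_i$.

**Lemma 4.1.** *For each $\tau>0$ there is $\delta>0$, depending only on $\tau$ and $p$, with the following property. If $F$ and $G$ have the same index set, $\|F\|_p,\|G\|_p\le1$, and $\varepsilon,\rho(F),\rho(G)<\delta$, then $\rho(F+G)\le\tau$.*

*Proof.* We write $o(1)$ for quantities that tend to zero with $\delta$, uniformly in the probability space, the subspace, and the families. Choose $(A,w)$ and $(A',w')$, with columns of norm one, that witness $\rho(F),\rho(G)<\delta$. Put

$$a=\sum w_i,\qquad u=a+\sum w_j',\qquad t=a/u.$$

Then $\|u\|\le4$. By Lemma 3.1(a), both $a$ and $u$ are at distance $o(1)$ from $V$.

Fix $\psi\in C[0,1]$. It is a uniform limit of linear combinations of $1$ and the functions $(t-r)^+$. Since $u(t-r)^+=(a-ru)^+$, Lemma 2.2 gives $\operatorname{dist}(u\psi(t),V)=o(1)$. This has the following consequence.

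- *For fixed $\varphi,\psi\in C[0,1]$, if $|H|_2=u\psi(t)$ and $d_2(H)=o(1)$, then $d_2(\varphi(t)H)=o(1)$.*

Indeed, we may assume $|\varphi|\le\frac12$. Then $\varphi(t)H=H*g$ for $g=u\psi(t)\varphi(t)/\sqrt{1-\varphi(t)^2}$, and Lemma 3.1(b) applies.

Fix $n\ge2$. For $0\le s<n$, let $O_s$ be the union over $0\le l<n$ of the open intervals $\big(\frac{ln+s}{n^2},\frac{ln+s+1}{n^2}\big)$. These sets are disjoint, so some $s$ satisfies $\|u\mathbf 1_{\{t\in O_s\}}\|\le4n^{-1/p}$. The complement of $O_s$ in $[0,1]$ consists of closed intervals $I_0\ni0,\ I_1,\dots,I_n\ni1$ of length at most $1/n$. Choose points $t_l\in I_l$ and continuous functions $\varphi_l\colon[0,1]\to[0,1]$ with disjoint closed supports and $\varphi_l=1$ on $I_l$. These choices depend only on $n$ and $s$.

Form a disjoint family $w''$ from the functions

$$\varphi_0(t)w_j',\qquad\varphi_n(t)w_i,\qquad\varphi_l(t)\,u\,\mathbf 1_{\{w_i>0,\ w_j'>0\}}\quad(0<l<n).$$

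The functions of the third kind equal

$$\frac{\varphi_l(t)\sqrt{t^2+(1-t)^2}}{t(1-t)}\,(w*w')_{ij},$$

and the first factor is continuous on $[0,1]$. Applying $(\bullet)$ to $w'$, $w$, and $w*w'$ yields $d_2(w'')=o(1)$ for fixed $n$.

Assign to the three kinds of functions the columns $A_j'$, $A_i$, and $t_lA_i+(1-t_l)A_j'$, respectively. This defines an admissible matrix $A''$. The function $|Aw+A'w'-A''w''|_p$ is at most $2u/n$ where $t\notin O_s$, and at most $2u$ everywhere. Hence $\rho(F+G)\le Cn^{-1/p}+o(1)$. Choose first $n$ and then $\delta$. ■

Applying this lemma repeatedly would let the errors grow with the size of the family. The linearity of $V$ prevents this, because the error of one approximation can itself be approximated.

**Theorem 4.2.** *There is a function $\omega$, depending only on $p$ and satisfying $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that every family $F$ in $V$ can be written as*

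$$F=Aw+E+R.$$

*Here $w$ is a disjoint family, the columns of $A$ have norm one, $R$ lies in $V$, and*

$$d_2(w)+\|E\|_p\le C\varepsilon\|F\|_p,\qquad\|R\|_p\le\omega(\varepsilon)\|F\|_p.$$

*Proof.* Let $\alpha_N\le1$ be the supremum of $\rho(F)$ over the families in $V$ with $N$ members and $\|F\|_p\le1$.

For such a family, choose $(A,w^0)$ with columns of norm one and $\|F-Aw^0\|_p+d_2(w^0)\le\alpha_N+\varepsilon$. Correct $w^0$ to $w$ by Lemma 3.2. At each point, $w-w^0$ has at most two non-zero coordinates, so $|A(w-w^0)|_p\le2|w-w^0|_2$. Therefore

$$\|F-Aw\|_p\le C(\alpha_N+\varepsilon),\qquad d_2(w)\le C\varepsilon,\qquad\|w\|\le C.$$

By Lemma 3.3, there is $E$ with $\|E\|_p\le C\varepsilon$ such that $Aw+E$ lies in $V$. By homogeneity, this gives the desired decomposition with $C(\alpha_N+\varepsilon)$ in place of $\omega(\varepsilon)$. It remains to bound $\alpha_N$ independently of $N$.

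Apply the decomposition once more, to $R$. Then $F$ is within $C(\alpha_N^2+\varepsilon)$ of a sum $Aw+A'w'$ whose terms have norm at most $C$ and satisfy $\rho\le C\varepsilon$. After rescaling, Lemma 4.1 gives

$$\alpha_N\le C_2\alpha_N^2+\beta(\varepsilon), \tag{4.1}$$

where $\beta(\varepsilon)\to0$, and neither $C_2$ nor $\beta$ depends on $N$.

Now split a family with $N+1$ members as $(F,0)+(0,f)$. The disjoint family $(f^+,f^-)$ shows that $\rho((0,f))\le2\varepsilon$. Replacing $F$ by $Aw$ and applying Lemma 4.1, we obtain, after enlarging $C_2$ and $\beta$,

$$\alpha_{N+1}\le C_2\alpha_N+\beta(\varepsilon)\quad\text{and}\quad\alpha_1\le\beta(\varepsilon). \tag{4.2}$$

Let $\varepsilon$ be so small that $(2C_2+1)\beta(\varepsilon)\le1/(2C_2)$. If $\alpha_N\le2\beta(\varepsilon)$, then (4.2) gives $\alpha_{N+1}\le1/(2C_2)$, and (4.1) improves this to $\alpha_{N+1}\le2\beta(\varepsilon)$. By induction, the bound holds for all $N$. ■

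We need two consequences of this theorem.

**Corollary 4.3.** *The subspace $V$ is the range of a projection of norm at most $2$.*

*Proof.* Let $F$ lie in $V$ with $\|F\|_p\le1$. Take $w$ from Theorem 4.2 and the numbers $m_i$ from Lemma 3.3. Let $W$ be the span of those non-zero $w_i$ for which $m_i\le\varepsilon^{p/2}\|w_i\|^p$. Then $\operatorname{dist}(f,V)\le C_3\sqrt\varepsilon\|f\|$ on $W$, and the omitted functions satisfy $\sum\|w_i\|^p\le C\varepsilon^{p/2}$.

Summing over the retained indices, $Tf=\sum w_i\|w_i\|^{-p}\int fw_i^{p-1}d\pi$ defines a contractive projection onto $W$. Thus $\|F-TF\|_p\le2\omega(\varepsilon)+C\sqrt\varepsilon$.

The contractions $T$ satisfying $\operatorname{dist}(Tf,V)\le C_3\sqrt\varepsilon\|f\|$ for all $f$ form a convex set that is compact in the weak operator topology. Apply Lemma 2.3 to this set with $q_j(T,v)=\|Tv-v\|$, and then apply Lemma 2.4(b). ■

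**Corollary 4.4.** *For each family $F$ in $V$ with $\|F\|_p\le1$ there is $a\ge0$ such that*

$$\|a\|\le C,\qquad\operatorname{dist}(a,V)\le C\varepsilon,\qquad\|(|F|_p-a)^+\|\le C\varepsilon,$$

*and such that every $b\in V$ satisfies*

$$d_p\Big(\frac b{\sqrt{a^2+b^2}}\,F\Big)\le C\varepsilon(1+\|b\|).$$

*Proof.* We may assume that $\omega(\varepsilon)\le1/4$. Applying Theorem 4.2 to the successive remainders gives finitely many pairs $(A_m,w^m)$, $m\ge0$, with

$$\Big\|F-\sum A_mw^m\Big\|_p\le C\varepsilon,\qquad\|w^m\|\le C4^{-m},\qquad d_2(w^m)\le C\varepsilon4^{-m}.$$

Let $H$ be the concatenation of the families $2^{m+1}w^m$, and put $a=|H|_2$. Then $\|H\|_2\le C$, $d_2(H)\le C\varepsilon$, and $|\sum A_mw^m|_p\le\sum|w^m|_2\le a$. Together with Lemma 3.1(a), this proves the first three claims.

Put $k=b/\sqrt{a^2+b^2}$. Since $kH=H*b$, Lemma 3.1(b) gives $d_2(kw^m)\le C2^{-m}\varepsilon(1+\|b\|)$. Apply Lemma 3.3 to the disjoint families $(1+k)w^m$ and $w^m$. The result is $d_p(kA_mw^m)\le C2^{-m}\varepsilon(1+\|b\|)$, and summation over $m$ finishes the proof. ■

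## 5. Approximate multipliers

The disjoint families found so far depend on the family being approximated. We now construct events that serve all of $V$ at once.

Let $\mathbb B$ be the unit ball of $L_\infty$. For $h\in L_\infty$ put

$$n(h)=\sup\|hv\|\quad\text{and}\quad c(h)=\sup\operatorname{dist}(hv,V),$$

where $v$ runs over the unit ball of $V$. Both are seminorms. By duality they are suprema of weak\* continuous functionals, so they are weak\* lower semicontinuous. Also $c\le n\le\|\cdot\|_\infty$, $c(\mathbf 1)=0$, and $|h|\le|k|$ implies $n(h)\le n(k)$. For an event $D$ we write $n(D)=n(\mathbf 1_D)$.

**Lemma 5.1.** *For $h,k\in\mathbb B$ we have:*

(a) $1+c(hk)\le(1+c(h))(1+c(k))$.

(b) $c(\varphi\circ h)\le C_\varphi\,c(h)$ *for each $\varphi\in C^\infty(\mathbb R)$.*

(c) *If $h$ vanishes off an event $D$ with $n(D)\le\frac12$, then $n(h)\le3c(h)$.*

*Proof.* For a unit vector $v\in V$, write $hv=v'+e$ with $v'\in V$ and $\|e\|\le c(h)$. Then $\operatorname{dist}(khv,V)\le c(k)(1+c(h))+c(h)$, which is (a). In (c) we have $hv=\mathbf 1_Dv'+\mathbf 1_De$, so $\|hv\|\le\frac12(\|hv\|+\|e\|)+\|e\|$.

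For (b), define $c_{\mathbb C}$ in the same way using $V+iV$. On real functions $c\le c_{\mathbb C}\le2c$, and (a) holds for $c_{\mathbb C}$. Apply it to $e^{ith}=(e^{ith/j})^j$ and let $j\to\infty$. This gives

$$c_{\mathbb C}(e^{ith})\le\min\{1,e^{2|t|c(h)}-1\}\le4|t|c(h).$$

We may assume that $\varphi$ has compact support, and then Fourier inversion proves (b). ■

Let $\Phi(t)=t/\sqrt{1+t^2}$. This function is odd, increasing, and $1$-Lipschitz. It satisfies $\Phi(2)>7/8$, and $t(1-\Phi(t))\le1$ for $t\ge0$.

**Lemma 5.2.** *The following statements hold.*

(a) *For each $h\in\mathbb B$ there is $h'\in\mathbb B$ with $c(h')\le C\varepsilon$ and $n(h'-\Phi(8h))\le C(c(h)+\varepsilon)$.*

(b) *For each unit vector $f\in V$ there is $h\in\mathbb B$ with $c(h)\le C\sqrt\varepsilon$ and $\big\||f|-hf\big\|\le C\sqrt\varepsilon$.*

*Proof.* Let $F$ lie in $V$ with $\|F\|_p\le1$, and take $a$ from Corollary 4.4. In each part we choose $b\in V$ and put $k=b/\sqrt{a^2+b^2}$.

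(a) Choose $b$ with $\|b-8ha\|\le C(c(h)+\varepsilon)$. Then $d_p(kF)\le C\varepsilon$ and

$$|k-\Phi(8h)|\,|F|_p\le|b-8ha|+2(|F|_p-a)^+.$$

Apply Lemma 2.3 on $\mathbb B$ with $q_1(k,v)=\operatorname{dist}(kv,V)$ and $q_2(k,v)=\|(k-\Phi(8h))v\|$.

(b) Choose $b=f/\sqrt\varepsilon$. Then $d_p(kF)\le C\sqrt\varepsilon$ and $0\le|f|-kf\le\sqrt\varepsilon\,a$. Apply Lemma 2.3, with $q_1=q_2=\operatorname{dist}(kv,V)$, on the weak\* compact convex set $\{k\in\mathbb B\colon\||f|-kf\|\le C\sqrt\varepsilon\}$. ■

A **sign** is a measurable function with values in $\{-1,1\}$. The next lemma rounds multipliers to signs.

**Lemma 5.3.** *There is $K$, depending only on $p$, such that for each $h\in\mathbb B$ some sign $s$ satisfies*

$$c(s)\le K\varepsilon\quad\text{and}\quad n(\{sh\le-\tfrac14\})\le K(c(h)+\varepsilon).$$

*Proof.* Put $h_0=h$ and $h_{i+1}=h_i'$, as in Lemma 5.2(a). Fix a smooth $\varphi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. For $i\ge1$ let $g_i=\varphi\circ h_i$, so that $c(g_i)\le C\varepsilon$. For $1\le i<j$ put

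$$D_{ij}=\{h_i\ge\tfrac14,\ h_j\le\tfrac34\}.$$

We claim that $n(D_{ij})\le C\varepsilon$, uniformly in $i$ and $j$.

On $D_{i,i+1}$ we have $\Phi(8h_i)-h_{i+1}\ge\frac18$, so $n(D_{i,i+1})\le C_4\varepsilon$. The function $g_i(1-g_j)$ vanishes off $D_{ij}$. Hence, by Lemma 5.1,

$$n(D_{ij})\le\tfrac12\quad\Longrightarrow\quad n(\{h_i\ge\tfrac34,\ h_j\le\tfrac14\})\le n(g_i(1-g_j))\le C_5\varepsilon.$$

For $j\ge i+2$ we also have

$$D_{ij}\subseteq D_{i,i+1}\cup\{h_{i+1}\ge\tfrac34,\ h_{j-1}\le\tfrac14\}\cup D_{j-1,j},$$

and the middle set is empty if $j=i+2$. If $(2C_4+C_5)\varepsilon\le\frac12$, induction on $j-i$ gives $n(D_{ij})\le(2C_4+C_5)\varepsilon$. This proves the claim. Since $\Phi$ is odd, the claim also holds for the sequence $(-h_i)$.

Let $g$ be the weak\* limit of $(g_j)$ along a free ultrafilter. Then $c(g)\le C\varepsilon$. Passing to the limit first in $j$ and then in $i$, we get

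$$n(g_i(1-g))\le C\varepsilon\quad\text{and}\quad n(g(1-g))\le C\varepsilon.$$

Let $s=1$ on $\{g>\frac12\}$ and $s=-1$ elsewhere. From $|s-(2g-1)|\le4g(1-g)$ it follows that $c(s)\le C\varepsilon$.

The claim for $(-h_i)$ gives $n(\mathbf 1_{\{h_1\le-3/4\}}g_j)\le C\varepsilon$, and this bound passes to $g$. The indicator of $\{sh_1\le-\frac34\}$ is at most $2g_1(1-g)+2\cdot\mathbf 1_{\{h_1\le-3/4\}}g$. So this event has $n\le C\varepsilon$. The conclusion follows from

$$\{sh\le-\tfrac14\}\subseteq\{sh_1\le-\tfrac34\}\cup\{|h_1-\Phi(8h)|\ge\tfrac18\}.\qquad■$$

We can now pass from approximate structure to exact structure.

**Theorem 5.4.** *There is a group $\Sigma$ of signs, under pointwise multiplication, such that:*

1. *$c(\sigma)\le C\varepsilon$ for each $\sigma\in\Sigma$.*
2. *For each $f\in V$, some $\sigma\in\Sigma$ satisfies $\big\|\sigma f-|f|\big\|\le C\sqrt\varepsilon\,\|f\|$.*

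*Proof.* Let $\mathcal S$ be the set of signs with $c(s)\le K\varepsilon$. The formula $d(s,t)=n(\{s\ne t\})$ defines an invariant pseudometric on the group of all signs. We have $\mathbf 1_{\{st\ne u\}}=(1-stu)/2$. So Lemma 5.1 gives a constant $L$, depending only on $p$, such that for $s,t,u\in\mathcal S$,

$$d(st,u)\le\tfrac12\quad\Longrightarrow\quad d(st,u)\le L\varepsilon. \tag{5.1}$$

For all $s,t\in\mathcal S$, such a $u\in\mathcal S$ exists by Lemma 5.3 applied to $st$.

Assume $4L\varepsilon\le\frac12$. By (5.1) and the triangle inequality, the relation $d(s,t)\le\frac12$ is an equivalence relation on $\mathcal S$. For the same reason, $[s][t]=[u]$ is a well defined associative product on the set $\Gamma$ of classes. Thus $\Gamma$ is an abelian group in which every element is its own inverse. Choose representatives $s_x$ for $x\in\Gamma$, and let $e(x,y)$ be the indicator of $\{s_xs_y\ne s_{xy}\}$. Then $n(e(x,y))\le L\varepsilon$.

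Being abelian, $\Gamma$ has an invariant mean. For a bounded collection $(k_y)_{y\in\Gamma}$ in $L_\infty$, let $M_yk_y$ denote its mean in the weak\* sense. This operation is positive, translation invariant, and linear over $L_\infty$. It also satisfies $n(M_yk_y)\le\sup_yn(k_y)$. Define

$$r=M_yM_z\,e(y,z),\qquad\Omega_0=\{r<\tfrac18\},\qquad t_x=M_y(s_{xy}s_y).$$

Then $n(\Omega\setminus\Omega_0)\le8L\varepsilon$ and $n(t_x-s_x)\le2L\varepsilon$.

Since $(xy)(xz)=yz$, we have

$$1-s_{xy}s_ys_{xz}s_z\le2e(xy,xz)+2e(y,z).$$

Taking both means gives $1-t_x^2\le4r$. In particular, $|t_x|\ge\frac23$ on $\Omega_0$. Let $\sigma_x$ be the sign of $t_x$ on $\Omega_0$, and let it be $1$ elsewhere. Then $d(\sigma_x,s_x)\le10L\varepsilon$, so $c(\sigma_x)\le C\varepsilon$.

On $\Omega_0$, the mean over $y$ of the indicator of $\{\sigma_x\ne s_{xy}s_y\}$ equals $(1-|t_x|)/2\le\frac16$. For every $y$, the event $\{\sigma_x\sigma_z\ne\sigma_{xz}\}$ is contained in

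$$\{\sigma_x\ne s_{xzy}s_{zy}\}\cup\{\sigma_z\ne s_{zy}s_y\}\cup\{\sigma_{xz}\ne s_{xzy}s_y\}.$$

Taking the mean shows that its indicator is at most $\frac12$ on $\Omega_0$, and therefore zero there. Hence $\sigma_x\sigma_z=\sigma_{xz}$ almost everywhere, and $\Sigma=\{\sigma_x\colon x\in\Gamma\}$ is a group satisfying (1).

For (2), let $\|f\|=1$. Take $h$ from Lemma 5.2(b), then $s$ from Lemma 5.3, and put $\sigma=\sigma_{[s]}$. The event $\{\sigma\ne s\}\cup\{sh\le-\frac14\}$ has $n\le C\sqrt\varepsilon$. Outside this event, $\sigma f<0$ implies $|f|\le\frac43(|f|-hf)$. This proves (2). ■

## 6. The stability theorem

Everything is in place for the main result.

**Theorem 6.1.** *For each $2\le p<\infty$ there is a constant $C_p$ such that every closed subspace $V$ of $L_p$, over any probability space, satisfies*

$$\tfrac13\lambda(V)\le\Delta(V)\le C_p\,\lambda(V).$$

*Proof.* The lower bound is in Lemma 2.2. Since $\Delta\le1$, it suffices to prove $\Delta(V)\le C\varepsilon$ when $\lambda(V)\le\varepsilon$ and $\varepsilon>0$ is small.

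Take the projection $P$ of Corollary 4.3 and the group $\Sigma$ of Theorem 5.4. Let $T$ be an invariant mean of the operators $\sigma P\sigma$, $\sigma\in\Sigma$, in the weak operator topology. Each of these operators satisfies the hypotheses of Lemma 2.4 with $\delta=C\varepsilon$, and hence so does $T$. Moreover, $T$ commutes with $\Sigma$. We obtain a closed $\Sigma$-invariant subspace $U$ with $\Theta(U,V)\le C\varepsilon$. By Lemma 2.2 and Theorem 5.4, each $f\in U$ satisfies

$$\operatorname{dist}(|f|,U)\le C\varepsilon\|f\|\quad\text{and}\quad\big\|\sigma f-|f|\big\|\le C\sqrt\varepsilon\|f\|\ \text{ for some }\sigma\in\Sigma. \tag{6.1}$$

Let $\mathcal G$ be the $\sigma$-algebra generated by $\Sigma$. By the monotone class theorem and truncation, $tf\in U$ whenever $f\in U$, $t$ is $\mathcal G$-measurable, and $tf\in L_p$.

Write $[f]=\mathbb E(|f|^p|\mathcal G)^{1/p}$. Choose a sequence $(f_j)$ in $U$ for which $\Omega_1=\bigcup_j\{[f_j]>0\}$ has the largest possible measure. Every member of $U$ vanishes off $\Omega_1$. Patching the functions $f_j/[f_j]$ over disjoint sets in $\mathcal G$ gives $u\in U$ with $[u]=\mathbf 1_{\Omega_1}$. Put $u^*=|u|^{p-2}u$. Hölder's inequality gives $|\mathbb E(fu^*|\mathcal G)|\le[f]$ for all $f\in L_p$.

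We claim that $U=uL_p(\mathcal G)$. Otherwise some function $g=f_0-u\,\mathbb E(f_0u^*|\mathcal G)$, with $f_0\in U$, is non-zero. After division by $[g]$, we have $g\in U$, $\mathbb E(gu^*|\mathcal G)=0$, and $[g]=\mathbf 1_A$ for some $A\subseteq\Omega_1$ of positive measure. Let $f=u\mathbf 1_A$. Multiply $f$ and $g$ by signs from (6.1), so that each is within $C\sqrt\varepsilon\|f\|$ of its absolute value. We still have $|\mathbb E((f-g)u^*|\mathcal G)|=\mathbf 1_A$, and therefore

$$\|f-g\|\ge\|f\|. \tag{6.2}$$

Put $a=|f|-|g|$, which is within $C\sqrt\varepsilon\|f\|$ of $f-g$. By (6.1), some $\sigma\in\Sigma$ satisfies $\|(\sigma a)^-\|\le C\sqrt\varepsilon\|f\|$. Since $[f]=[g]$, we have $\int\sigma(|f|^p-|g|^p)\,d\pi=0$. Consequently,

$$\begin{aligned}\|a\|^p&\le\int\big||f|^p-|g|^p\big|\,d\pi=2\int_{\{\sigma a<0\}}\big||f|^p-|g|^p\big|\,d\pi\\&\le2p\,\|(\sigma a)^-\|\,(2\|f\|)^{p-1}\le C\sqrt\varepsilon\,\|f\|^p.\end{aligned}$$

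For small $\varepsilon$ this contradicts (6.2), and the claim follows.

Finally, let $W=|u|L_p(\mathcal G)$. This is a closed Riesz subspace. Each $w=|u|t\in W$ equals $|ut^+|-|ut^-|$, so (6.1) gives $\operatorname{dist}(w,U)\le C\varepsilon\|w\|$. Multiplication by the sign of $u$, taken as $1$ where $u=0$, is an isometry that interchanges $U$ and $W$. Hence $\Theta(U,W)\le C\varepsilon$, and so $\Theta(V,W)\le C\varepsilon$. ■

## 7. Least squares and conditional expectations

In this section $p=2$, so that $P_VY$ is the least squares estimator of $Y$ based on $V$. The subspace constructed above corresponds to the weighted conditional expectation $Y\mapsto|u|\,\mathbb E(|u|Y|\mathcal G)$. Options with positive strike prices remove the weight. Put

$$\kappa(V)=\sup\big\{\operatorname{dist}((f-r)^+,V)\colon f\in V,\ \|f\|\le1,\ r\ge0\big\}.$$

**Theorem 7.1.** *There is an absolute constant $C$ such that every closed subspace $V$ of $L_2$ satisfies*

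$$\tfrac12\kappa(V)\le\inf_{\mathcal G,\,S}\big\|P_V-\mathbf 1_S\,\mathbb E(\,\cdot\,|\mathcal G)\big\|\le C\kappa(V),$$

*where $\mathcal G$ runs over the sub-$\sigma$-algebras of $\mathcal F$ and $S\in\mathcal G$.*

Notice that if $\mathbf 1\in V$, then $\pi(\Omega\setminus S)$ is at most the square of the displayed norm.

*Proof.* For $r\ge0$, the map $f\mapsto(f-r)^+$ is $1$-Lipschitz and fixes $0$. Hence $|\kappa(V)-\kappa(W)|\le2\|P_V-P_W\|$. The range of $\mathbf 1_S\mathbb E(\cdot|\mathcal G)$ has $\kappa=0$, and the lower bound follows.

For the upper bound, let $\kappa(V)\le\varepsilon$ with $\varepsilon>0$ small. Since $\lambda\le\kappa$, the proof of Theorem 6.1 gives $W=uL_2(\mathcal G)$ with $u\ge0$, $\mathbb E(u^2|\mathcal G)=\mathbf 1_{\Omega_1}$, and $\Theta(V,W)\le C\varepsilon$. Thus $\delta=\kappa(W)\le C\varepsilon$. In particular, $\operatorname{dist}(f\wedge1,W)\le\delta\|f\|$ for all $f\in W$.

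Use a regular conditional distribution of $u$ to define $s\mapsto\mathbb E((u\wedge s)u|\mathcal G)$. On $\Omega_1$, this function is continuous and increases from $0$ to $1$. Let $\tau$ be the first point at which it equals $\frac12$, and put $\tau=1$ off $\Omega_1$. Then $\tau$ is $\mathcal G$-measurable, finite, and strictly positive.

Let $A\subseteq\Omega_1$ be a set in $\mathcal G$ on which $1/\tau$ is bounded, and put $f=\mathbf 1_Au/\tau$. The choice of $\tau$ gives $P_W(f\wedge1)=f/2$, so

$$\int_A\tau^{-2}(u\wedge\tau-u/2)^2\,d\pi\le\delta^2\int_A\tau^{-2}\,d\pi.$$

Put $S=\{u>\tau\}$ and $u'=2\tau\mathbf 1_S$. Then $|u-u'|=2|u\wedge\tau-u/2|$. As $A$ is arbitrary, $\mathbb E((u-u')^2|\mathcal G)\le4\delta^2\mathbf 1_{\Omega_1}$.

It follows that $W'=u'L_2(\mathcal G)$ is closed and that $\Theta(W,W')\le C\delta$. This subspace consists of the square integrable functions that vanish off $S$ and are measurable with respect to $\mathcal G'=\sigma(\mathcal G,S)$. Its orthogonal projection is $\mathbf 1_S\mathbb E(\cdot|\mathcal G')$. ■

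Least squares can give negative fitted values to a non-negative response. The size of these values also controls the distance to the Riesz subspaces.

**Corollary 7.2.** *Let $V$ be a closed subspace of $L_2$ such that $\|(P_VY)^-\|\le\nu\|Y\|$ for all $Y\ge0$. Then $\Delta(V)\le C\sqrt\nu$, with $C$ absolute.*

*Proof.* For a unit vector $f\in V$ we have $P_V|f|\pm f=2P_Vf^\pm$. Hence

$$|f|\le P_V|f|+2(P_Vf^+)^-+2(P_Vf^-)^-,$$

and so $\|P_V|f|\|\ge1-4\nu$. This gives $\operatorname{dist}(|f|,V)^2\le8\nu$, that is, $\lambda(V)\le\sqrt{2\nu}$. Now apply Theorem 6.1. ■

**Example 7.3.** The square root is necessary. Take three equally likely states, and let $V$ be the orthogonal complement of $(s,s,-1)$, where $0<s\le1$. The only negative entries of $P_V$ are the two entries $-s^2/(1+2s^2)$, so we may take $\nu=s^2$. The vector $(1,-1,0)\in V$ shows that $\lambda(V)\ge s/\sqrt6$. Hence $\Delta(V)\ge s/8$. ■

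## 8. The case $p<2$

We close by showing that Theorem 6.1 has no counterpart below $p=2$, even a qualitative one.

**Theorem 8.1.** *Let $1\le p<2$ and $\varepsilon>0$. There is a closed subspace $V$ of $L_p[0,1]$, containing the constants, with*

$$\lambda(V)\le\varepsilon\quad\text{and}\quad\Delta(V)=1.$$

*There are also finite dimensional subspaces $V_n$ with $\lambda(V_n)\le\varepsilon$ and $\Delta(V_n)\to1$.*

*Proof.* For $p<r\le(p+2)/2$, consider a Poisson process on $(0,\infty)$ with intensity $x^{-r-1}dx$. Let $\xi$ be the compensated sum of its points in $(0,1]$, let $\zeta$ be the sum of its other points, and put $\theta=\xi+\zeta$. The variable $\theta$ has finite moments of all orders below $r$. Moreover,

$$\mathbb E\xi^2=\frac1{2-r}\quad\text{and}\quad\mathbb E\zeta^p\ge\int_1^\infty x^{p-r-1}dx=\frac1{r-p}.$$

Hence, as $r\downarrow p$, the norm $L=\|\theta\|$ tends to infinity while $\|\theta^-\|$ stays bounded. The laws of $\theta$ are uniformly tight, since $\zeta$ is stochastically dominated by its analogue for $r=1$. So, given $0<\delta\le1/32$, we can choose first $t>0$ and then $r$ such that

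$$\pi(\theta>t)\le\delta^p\quad\text{and}\quad\|\theta\mathbf 1_{\{\theta\le t\}}\|\le\delta L.$$

Let $\theta_1,\theta_2,\dots$ be independent copies of $\theta$ on $[0,1]$. Put $V_n=\operatorname{Span}\{\mathbf 1,\theta_1,\dots,\theta_n\}$, and let $V$ be the closure of $\bigcup V_n$.

For $a_k\ge0$, the sum $\sum a_k\theta_k$ has Lévy measure $(\sum a_k^r)x^{-r-1}dx$ and no Gaussian part. It is therefore a constant plus a non-negative multiple of a copy of $\theta$. Separating positive and negative coefficients, we can write each $f\in V_n$ as

$$f=c+\alpha\theta'-\beta\theta'',$$

where $\alpha,\beta\ge0$, the variables $\theta',\theta''$ are independent copies of $\theta$, and $\alpha\theta'\in V_n$. Consider the non-negative disjoint functions

$$z_0=\mathbf 1_{\{\theta'\le t,\ \theta''\le t\}},\qquad z_1=\theta'\mathbf 1_{\{\theta'>t,\ \theta''\le t\}},\qquad z_2=\theta''\mathbf 1_{\{\theta''>t,\ \theta'\le t\}}.$$

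We have $\|\mathbf 1-z_0\|\le2\delta$. By independence, $\|\theta'-z_1\|$ and $\|\theta''-z_2\|$ are at most $2\delta L$.

Put $g=cz_0+\alpha z_1-\beta z_2$ and $s=|c|+\alpha L+\beta L$. Then $\|f-g\|\le2\delta s$ and $\|g\|\ge(1-2\delta)s/3$, so $\|f\|\ge s/4$. The function $g^+=c^+z_0+\alpha z_1$ is within $2\delta s$ of $c^++\alpha\theta'\in V_n$. Therefore

$$\operatorname{dist}(f^+,V_n)\le4\delta s\le16\delta\|f\|.$$

Taking $16\delta\le\varepsilon$ gives the bounds on $\lambda(V_n)$ and $\lambda(V)$.

Now fix $q$ with $p<q<r$. The inequality $s\le4\|f\|$ shows that the unit ball of $V$ is bounded in $L_q$, say by $M$. By Hölder's inequality, a unit vector $w$ supported on an event $A$ satisfies

$$\operatorname{dist}(w,V)\ge1-2M\pi(A)^{1/p-1/q}.$$

Let $W$ be a closed Riesz subspace. If $\dim W>n$, then $W$ contains $n+1$ disjoint unit vectors, and one of them has support of measure at most $1/(n+1)$. If $\dim W\le n<\dim V_n$, then $V_n$ contains a unit vector at distance $1$ from $W$; see Kato (1966, Lemma IV.2.3). In either case, both $\Theta(V_n,W)$ and $\Theta(V,W)$ are at least $1-2M(n+1)^{1/q-1/p}$. Letting $n\to\infty$ completes the proof. ■
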